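\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Notation}[Theorem]{Notation}

\title[Golden--Thompson for $4$-convex functions]{A Golden--Thompson inequality for $4$-convex functions and the comparison of non-commutative independences}
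\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $a$ and $b$ be bounded self-adjoint elements of a tracial probability space, with spectral measures $e_a$ and $e_b$. We prove that
\[
\varphi(f(a+b))\le\iint f(u+v)\,\varphi\big(e_a(du)\,e_b(dv)\big)
\]
whenever $f''$ is convex, and that no other continuous $f$ satisfies this for all $a,b$. The case $f=\exp$ is the Golden--Thompson inequality. Consequently, a sum of bounded successively independent variables in any tracial space is dominated in the $4$-convex order by the classical convolution, and the Zolotarev distance of order four between the two laws equals $1/24$ of the gap between their fourth moments. For centered compactly supported laws, we also show that the Boolean, monotone, free and classical convolutions increase in this order. Further applications are a Poisson tail bound for bounded non-commutative martingales, and Lieb--Thirring inequalities with the semiclassical constant for exponents $\gamma\ge3$, continuous kinetic energies tending to infinity, and continuous compactly supported potentials.
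\end{abstract}

\maketitle

\section{Introduction}

Each of the natural notions of independence classified by Muraki \cite{Mur} has its own convolution and its own infinitely divisible distributions. We write $\ast$, $\boxplus$, $\uplus$ and $\rhd$ for the classical, free, Boolean and monotone convolutions. The bijections of Bercovici and Pata \cite{BP}, completed in the monotone case by Anshelevich and Williams \cite{AnW}, match the infinitely divisible laws that have the same cumulants.

Within one of these classes, a few cumulants can control the whole distribution. Arizmendi \cite{Ar} proved this for targets whose L\'evy measure has finite support. For $\ast$, $\boxplus$ and $\uplus$, Jaramillo and Vazquez-Becerra \cite{JV} gave bounds for the Wasserstein distance to a target with $m$ jump sizes in terms of $2m+4$ cumulants. In both works the two distributions belong to the same notion of independence.

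Here we ask what happens when the independence itself is changed. For the comparisons made below, the fourth moment alone measures the change, whatever the number of jump sizes. The main reason is a trace inequality that holds for any two operators, independent or not.

Let $\Pc_4(\R)$ be the set of probability measures with a finite fourth moment, let $m_j[\mu]$ be the $j$-th moment of $\mu$, and put $y_\pm=\max\{\pm y,0\}$.

\begin{Definition}
A function $f:\R\to\R$ is \emph{$4$-convex} if it is of class $C^2$ and $f''$ is convex. Equivalently, $f$ is continuous and its distributional derivative $f^{(4)}$ is a positive measure. For $\mu,\nu\in\Pc_4(\R)$, we write $\mu\preceq\nu$ if $m_j[\mu]=m_j[\nu]$ for $j=1,2,3$ and
\[
H_{\mu,\nu}(t):=\frac16\int_\R (y-t)_+^3\,(\nu-\mu)(dy)\ \ge\ 0\qquad\text{for all }t\in\R.
\]
\end{Definition}

This is the $4$-convex order of \cite{DLS}. It implies $\int f\,d\mu\le\int f\,d\nu$ for every integrable $4$-convex $f$. Examples of $4$-convex functions are $e^{sy}$ for $s\in\R$, and $|y-t|^p$ and $(y-t)_\pm^p$ for $p\ge3$. Our work has two precedents, one from matrix analysis and one from free probability.

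\begin{Theorem}[Golden \cite{Go}, Thompson \cite{Th}]\label{thm:GT}
Any Hermitian matrices $A,B$ of the same size satisfy $\Tr e^{A+B}\le\Tr(e^Ae^B)$.
\end{Theorem}

\begin{Theorem}[Hein\"avaara {\cite[Theorem 1.3]{He}}]\label{thm:He}
If $\mu$ and $\nu$ are compactly supported probability measures, then $\int f\,d(\mu\boxplus\nu)\le\int f\,d(\mu\ast\nu)$ for all $f\in C^4(\R)$ with $f^{(4)}\ge0$.
\end{Theorem}

The logarithmic case of Theorem \ref{thm:He} is due to Arizmendi and Johnston \cite{AJ}. Soong \cite{So} has since shown that, under moment assumptions, $\boxplus$ preserves the convex orders of every degree. The proof in \cite{He} uses free cumulants, and so depends on freeness. We show that Theorems \ref{thm:GT} and \ref{thm:He} are two cases of a single inequality.

\begin{Notation}
A \emph{tracial probability space} $(\Ac,\varphi)$ is a von Neumann algebra with a faithful normal tracial state. We put $|x|_2=\varphi(x^*x)^{1/2}$ and $[x,y]=xy-yx$, and write $\Lc(x)$ for the distribution of $x=x^*$. For self-adjoint $a,b\in\Ac$, let $\pi_{a,b}$ be the probability measure on $\R^2$ such that
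\begin{equation}\label{eq:pi}
\int g(u)h(v)\,\pi_{a,b}(du,dv)=\varphi\big(g(a)h(b)\big)
\end{equation}
for all bounded Borel functions $g,h$ (see Section \ref{sec:ncp}). Let $\nu_{a,b}$ be the image of $\pi_{a,b}$ under $(u,v)\mapsto u+v$.
\end{Notation}

\begin{Theorem}\label{thm:main}
Let $a,b$ be self-adjoint elements of a tracial probability space. Then $\Lc(a+b)\preceq\nu_{a,b}$, and the fourth moments of these two laws differ by $|[a,b]|_2^2$. In particular, every $4$-convex function $f$ satisfies
\begin{equation}\label{eq:main}
\varphi\big(f(a+b)\big)\ \le\ \int f(u+v)\,\pi_{a,b}(du,dv).
\end{equation}
If $f''$ is strictly convex, equality holds if and only if $ab=ba$. Conversely, a continuous function that satisfies \eqref{eq:main} for all Hermitian $2\times2$ matrices is $4$-convex.
\end{Theorem}

\begin{Remark}
For matrices with spectral decompositions $A=\sum_i\alpha_iP_i$ and $B=\sum_j\beta_jQ_j$, inequality \eqref{eq:main} reads
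\begin{equation}\label{eq:matrix}
\Tr f(A+B)\ \le\ \sum_{i,j}f(\alpha_i+\beta_j)\Tr(P_iQ_j).
\end{equation}
To our knowledge this is new already in this setting. Taking $f=\exp$ gives Theorem \ref{thm:GT}. If $a$ and $b$ are free, then $\pi_{a,b}$ is a product measure and \eqref{eq:main} gives Theorem \ref{thm:He}. Neither theorem is used in our proof. Hein\"avaara also proves a finer, two-variable positivity statement for free pairs \cite[Theorem 1.4]{He}, which we do not recover.
\end{Remark}

Theorem \ref{thm:main} applies to any notion of independence that lives in a tracial space and has the following factorization property.

\begin{Definition}
Self-adjoint $x_1,\dots,x_n\in\Ac$, with partial sums $s_k=x_1+\dots+x_k$, are \emph{successively independent} if
\[
\varphi(s_{k-1}^i\,x_k^j)=\varphi(s_{k-1}^i)\,\varphi(x_k^j)\qquad\text{for }2\le k\le n\text{ and all }i,j\ge0.
\]
\end{Definition}

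Examples are classical and free independence, their mixtures in graph products, the increments of $q$-Brownian motions, and matrices conjugated by independent Haar unitaries. Let $W_1$ be the classical Wasserstein distance, which dominates the non-commutative one used in \cite{JV}. The Zolotarev distance of order four is
\[
\zeta_4(\mu,\nu)=\sup\Big\{\Big|\int f\,d(\nu-\mu)\Big|\ :\ f\in C^3(\R),\ f'''\text{ is $1$-Lipschitz}\Big\}.
\]

\begin{Theorem}\label{thm:sums}
Let $x_1,\dots,x_n$ be successively independent elements of a tracial probability space. Put $\mu=\Lc(s_n)$ and $\nu=\Lc(x_1)\ast\dots\ast\Lc(x_n)$. Then $\mu\preceq\nu$,
\begin{equation}\label{eq:identity}
24\,\zeta_4(\mu,\nu)=m_4[\nu]-m_4[\mu]=\sum_{k=2}^n\big|[s_{k-1},x_k]\big|_2^2,
\end{equation}
and $W_1(\mu,\nu)\le\frac43\,(m_4[\nu]-m_4[\mu])^{1/4}$.
\end{Theorem}

Dilations show that no exponent other than $1/4$ is possible with a universal constant. Also, for $p\ge3$, every upper bound on the $p$-th absolute moment of a classical independent sum, in terms of the laws of its summands, holds for $s_n$ with the same constants. This includes the sharp Khintchine and Rosenthal upper bounds.

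We turn to infinitely divisible laws. Given a finite compactly supported measure $\rho$ and $\circledast\in\{\uplus,\rhd,\boxplus,\ast\}$, let $\nu^\circledast_\rho$ be the centered $\circledast$-infinitely divisible law with cumulants
\begin{equation}\label{eq:ID}
\kappa^\circledast_\ell[\nu^\circledast_\rho]=m_{\ell-2}[\rho],\qquad \ell\ge2.
\end{equation}
Its Gaussian component has variance $\rho(\{0\})$, and its L\'evy measure is $y^{-2}\rho(dy)$ on $\R\setminus\{0\}$. The next result is a fourth-moment theorem for each of the targets $\nu^\ast_\rho$.

\begin{Theorem}\label{thm:arrays}
For each $n$, let $x_{n,1},\dots,x_{n,r_n}$ be centered successively independent elements of a tracial probability space, and let $\mu_n$ be the law of their sum. Suppose that
\[
\sup_{n,k}\|x_{n,k}\|<\infty,\qquad \max_k\varphi(x_{n,k}^2)\to0,\qquad
\sum_k y^2\,\Lc(x_{n,k})(dy)\to\rho\ \text{ weakly}.
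\]
Then $(\mu_n)$ is tight, and each of its limit points $\mu$ satisfies $\mu\preceq\nu^\ast_\rho$. Moreover, $\mu_n\to\nu^\ast_\rho$ weakly if and only if $m_4[\mu_n]\to m_4[\nu_\rho^\ast]$.
\end{Theorem}

Boolean and monotone products are not tracial in general. A separate argument places them below the free one. The anti-monotone case is included by reversing the list of measures.

\begin{Theorem}\label{thm:chain}
For centered compactly supported probability measures $\mu_1,\dots,\mu_n$,
\begin{equation}\label{eq:chain}
\mu_1\uplus\dots\uplus\mu_n\ \preceq\ \mu_1\rhd\dots\rhd\mu_n\ \preceq\ \mu_1\boxplus\dots\boxplus\mu_n\ \preceq\ \mu_1\ast\dots\ast\mu_n.
\end{equation}
For every compactly supported measure $\rho$ of finite mass $\sigma^2$,
\[
\nu_\rho^\uplus\ \preceq\ \nu_\rho^\rhd\ \preceq\ \nu_\rho^\boxplus\ \preceq\ \nu_\rho^\ast,
\]
and the three consecutive $\zeta_4$-distances are $\sigma^4/48$, $\sigma^4/48$ and $\sigma^4/24$.
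\end{Theorem}

Two standard uses of the Golden--Thompson inequality are tail bounds for operator martingales and phase-space bounds for Schr\"odinger operators. In both, \eqref{eq:main} lets us replace exponentials by truncated powers.

\begin{Corollary}\label{cor:mart}
Let $\Ac_0\subset\dots\subset\Ac_n$ be unital von Neumann subalgebras of a tracial probability space, with trace-preserving conditional expectations $E_k$. Suppose that $d_k=d_k^*\in\Ac_k$ and real numbers $\sigma_k$ satisfy
\[
E_{k-1}(d_k)=0,\qquad d_k\le1,\qquad E_{k-1}(d_k^2)\le\sigma_k^2\qquad(1\le k\le n).
\]
Put $s=\sum_kd_k$, and let $N$ be a classical Poisson variable with mean $\sigma^2=\sum_k\sigma_k^2>0$. Then $\varphi((s-t)_+^3)\le\E(N-\sigma^2-t)_+^3$ for all $t\in\R$, and for all integers $j\ge0$,
\begin{equation}\label{eq:tail}
\Lc(s)\big([j-\sigma^2,\infty)\big)\ \le\ \frac{2e^3}{9}\,\Prob(N\ge j).
\end{equation}
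\end{Corollary}

The non-commutative Bennett inequality of Junge and Zeng \cite{JZ} gives the Chernoff bound for $\Prob(N\ge j)$, whereas \eqref{eq:tail} gives a constant multiple of the probability itself. In the commutative case, bounds of this kind are due to Pinelis \cite{Pi} and Bentkus \cite{Be}. For random matrices, our $\sigma^2$ is a sum of norms as in \cite{AhW}, and not the norm of a sum as in \cite{Tr}. The two agree for independent identically distributed summands.

\begin{Corollary}\label{cor:LT}
Let $T:\R^d\to[0,\infty)$ be continuous with $T(\xi)\to\infty$ as $|\xi|\to\infty$, and let $V:\R^d\to\R$ be continuous with compact support. For every $\gamma\ge3$,
\begin{equation}\label{eq:LT}
\Tr\big(T(-i\nabla)+V\big)_-^\gamma\ \le\ \frac1{(2\pi)^d}\iint_{\R^d\times\R^d}\big(T(\xi)+V(x)\big)_-^\gamma\,dx\,d\xi.
\end{equation}
\end{Corollary}

For $T(\xi)=|\xi|^2$, this is the Lieb--Thirring inequality with the semiclassical constant, which Laptev and Weidl \cite{LW} proved for all $\gamma\ge3/2$. For fractional kinetic energies, bounds with larger constants go back to Daubechies \cite{Da}. We know of no earlier proof of \eqref{eq:LT} for $T(\xi)=|\xi|^{2s}$ with $s\ne1$.

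Section \ref{sec:prelim} collects the background on traces, convolutions and cumulants. Section \ref{sec:dist} relates the order $\preceq$ to the distances $\zeta_4$ and $W_1$. Theorem \ref{thm:main} is proved in Section \ref{sec:main}, Theorems \ref{thm:sums}--\ref{thm:chain} in Section \ref{sec:indep}, and the two corollaries in Section \ref{sec:cor}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Non-commutative probability}\label{sec:ncp}
A tracial $C^*$-probability space can be replaced by the von Neumann algebra generated in its GNS representation. This changes no distributions, so our inequalities hold in such spaces as well.

Let $a,b\in\Ac$ be self-adjoint. Left multiplication by $a$ and right multiplication by $b$ are commuting bounded self-adjoint operators on $L^2(\Ac,\varphi)$. Their joint spectral measure at the vector $1$ satisfies \eqref{eq:pi}, and this defines $\pi_{a,b}$. It is a coupling of $\Lc(a)$ and $\Lc(b)$. This construction was used by Connes \cite{Co}. It gives a short proof of the following standard chain rule.

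\begin{Lemma}\label{lem:chain}
Let $g\in C^2(\R)$, and let $(x_\lambda)_{\alpha\le\lambda\le\beta}$ be a path of self-adjoint elements that is Lipschitz in operator norm. Suppose that it has a right derivative $\dot x_\lambda\in\Ac$ with respect to $|\cdot|_2$ at every $\lambda<\beta$. Then
\[
\varphi(g(x_\beta))-\varphi(g(x_\alpha))=\int_\alpha^\beta\varphi\big(g'(x_\lambda)\,\dot x_\lambda\big)\,d\lambda.
\]
\end{Lemma}

\begin{proof}
On an interval containing the spectra of all the $x_\lambda$, we have $|g(v)-g(u)-g'(u)(v-u)|\le C(v-u)^2$. Integrating against $\pi_{x,y}$, for $x$ and $y$ on the path, gives
\[
\big|\varphi(g(y))-\varphi(g(x))-\varphi\big(g'(x)(y-x)\big)\big|\le C\,|y-x|_2^2.
\]
Hence $\lambda\mapsto\varphi(g(x_\lambda))$ is Lipschitz, with right derivative $\varphi(g'(x_\lambda)\dot x_\lambda)$.
\end{proof}

\subsection{Convolutions}
For a finite compactly supported measure $\mu$, let $G_\mu(z)=\int(z-y)^{-1}\mu(dy)$ on the upper half-plane. For probability measures put $F_\mu=1/G_\mu$. If $\mu$ is centered, the Nevanlinna representation gives a finite compactly supported measure $\rho_\mu$ with
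\begin{equation}\label{eq:nev}
F_\mu(z)=z-G_{\rho_\mu}(z).
\end{equation}
The Boolean and monotone convolutions are determined by
\[
F_{\mu\uplus\nu}(z)=F_\mu(z)+F_\nu(z)-z,\qquad F_{\mu\rhd\nu}=F_\mu\circ F_\nu.
\]
For the free convolution we use the subordination theorem \cite{Bi,BB}. It provides reciprocal Cauchy transforms $\omega_1,\omega_2$ of probability measures such that
\begin{equation}\label{eq:sub}
F_{\mu\boxplus\nu}(z)=F_\mu(\omega_1(z))=F_\nu(\omega_2(z))=\omega_1(z)+\omega_2(z)-z.
\end{equation}
These two measures have compact support when $\mu$ and $\nu$ do. Indeed, $\omega_1=F_\mu^{-1}\circ F_{\mu\boxplus\nu}$ then extends analytically, with real values, to all large real $|z|$, and likewise for $\omega_2$.

\subsection{Cumulants and infinitely divisible distributions}\label{sec:cum}
We need only the following standard facts, for which we refer to \cite{BP,HS,NS}. For each of the four convolutions, $\kappa^\circledast_\ell[\mu]-m_\ell[\mu]$ is a polynomial in $m_1[\mu],\dots,m_{\ell-1}[\mu]$ with no constant or linear terms. Also $\kappa_\ell^\circledast[\mu^{\circledast n}]=n\kappa_\ell^\circledast[\mu]$, and classical cumulants are additive under $\ast$. For centered $\mu$,
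\begin{equation}\label{eq:m4}
m_4[\mu]=\kappa_4^\circledast[\mu]+c_\circledast\,\kappa_2^\circledast[\mu]^2,
\qquad (c_\uplus,c_\rhd,c_\boxplus,c_\ast)=(1,\tfrac32,2,3).
\end{equation}
For compactly supported $\rho$, the laws $\nu_\rho^\circledast$ in \eqref{eq:ID} exist and are determined by their moments. The classical one has exponential moments, and the other three have compact support.

\section{Zolotarev and Wasserstein distances}\label{sec:dist}

The first lemma is the classical Peano kernel argument (compare \cite{DLS}), followed by a smoothing estimate.

\begin{Lemma}\label{lem:peano}
Let $\mu,\nu\in\Pc_4(\R)$ have the same first three moments. Put $H=H_{\mu,\nu}$ and $\delta=m_4[\nu]-m_4[\mu]$. If $f$ is $4$-convex and integrable for both measures, or if $f'''$ is Lipschitz, then
\begin{equation}\label{eq:peano}
\int f\,d(\nu-\mu)=\int H(t)\,f^{(4)}(dt).
\end{equation}
In particular $\int H(t)\,dt=\delta/24$. If $\mu\preceq\nu$, then $\zeta_4(\mu,\nu)=\delta/24$ and $W_1(\mu,\nu)\le\frac43\delta^{1/4}$.
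\end{Lemma}

\begin{proof}
Up to a cubic polynomial, $f(y)$ equals
\[
\frac16\int_{[0,\infty)}(y-t)_+^3\,f^{(4)}(dt)+\frac16\int_{(-\infty,0)}(t-y)_+^3\,f^{(4)}(dt).
\]
The kernels $(y-t)_+^3$ and $(t-y)_+^3$ differ by a cubic polynomial, so both have integral $6H(t)$ against $\nu-\mu$. Fubini's theorem gives \eqref{eq:peano}, and the choice $f(y)=y^4/24$ gives $\int H=\delta/24$. If $H\ge0$, this choice attains the supremum that defines $\zeta_4$.

Now let $g$ be $1$-Lipschitz. Put $g_h(y)=\E\,g(y+U_1+U_2+U_3)$, where the $U_i$ are independent and uniform on $[-h,h]$. Their sum has variance $h^2$, so $\|g-g_h\|_\infty\le h$. Moreover,
\[
g_h'''(y)=\frac{g(y+3h)-3g(y+h)+3g(y-h)-g(y-3h)}{8h^3}
\]
is $h^{-3}$-Lipschitz. Therefore $W_1(\mu,\nu)\le2h+\delta/(24h^3)$. Take $h=\delta^{1/4}/2$, or let $h\to0$ if $\delta=0$.
\end{proof}

\begin{Remark}\label{rem:order}
The function $H$ in Lemma \ref{lem:peano} is continuous, and it vanishes outside any interval that contains both supports. Thus, for compactly supported measures, \eqref{eq:peano} holds for all $f\in C^4(\R)$.

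The order $\preceq$ is transitive. It is preserved by classical convolution with any $\beta\in\Pc_4(\R)$, because $H_{\mu\ast\beta,\nu\ast\beta}=H_{\mu,\nu}\ast\beta$. It is also preserved under weak limits along which the fourth moments stay bounded, since functions of cubic growth are then uniformly integrable.
\end{Remark}

For the Boolean and monotone convolutions we express the order through Cauchy transforms. Let $\Cc_k$ be the set of functions $\int(z-t)^{-k}\,\theta(dt)$, with $\theta$ a finite positive measure of compact support.

\begin{Lemma}\label{lem:cones}
The following hold for compactly supported measures.
\begin{enumerate}
\item[(i)] $\mu\preceq\nu$ if and only if $G_\nu-G_\mu\in\Cc_5$.
\item[(ii)] The product of an element of $\Cc_j$ and an element of $\Cc_k$ lies in $\Cc_{j+k}$.
\item[(iii)] If $\alpha_1,\dots,\alpha_k$ are probability measures and $\theta$ is a finite positive measure, then
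\[
\int\prod_{i=1}^k\frac1{F_{\alpha_i}(z)-t}\ \theta(dt)\in\Cc_k.
\]
\item[(iv)] If $\mu\preceq\nu$, then $\mu\rhd\alpha\preceq\nu\rhd\alpha$ for every probability measure $\alpha$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) If $\mu\preceq\nu$, then \eqref{eq:peano} gives $G_\nu(z)-G_\mu(z)=24\int(z-t)^{-5}H_{\mu,\nu}(t)\,dt$. Conversely, suppose that $G_\nu-G_\mu=\int(z-t)^{-5}\theta(dt)$. Comparing expansions at infinity, we get $\int P\,d(\nu-\mu)=\frac1{24}\int P^{(4)}d\theta$ for every polynomial $P$. So the first three moments agree, and \eqref{eq:peano} shows that $24H_{\mu,\nu}(t)\,dt=\theta(dt)\ge0$.

(ii) If $D$ has the Beta$(j,k)$ distribution, then
\[
(z-u)^{-j}(z-v)^{-k}=\E\,\big(z-Du-(1-D)v\big)^{-j-k}.
\]

(iii) The function $(F_\alpha-t)^{-1}$ is the Cauchy transform of the spectral measure, at the vector $1$, of the operator $\psi(y)\mapsto y\psi(y)+t\int\psi\,d\alpha$ on $L^2(\alpha)$. This measure is weakly continuous in $t$, and its support stays bounded for bounded $t$. Apply (ii) for each $t$ and integrate.

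(iv) With $\theta$ as in (i), we have $G_{\nu\rhd\alpha}-G_{\mu\rhd\alpha}=\int(F_\alpha-t)^{-5}\theta(dt)$. Now use (iii) and (i).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The proof has five steps. The first three establish an exact formula for the gap in \eqref{eq:main} when $f$ is a truncated cube. We write the sum as a difference of two operators, cut both at the same spectral level, and integrate over that level. Integration over a spectral cutoff is familiar from Rumin's proof of Lieb--Thirring inequalities \cite{Ru}.

\begin{Notation}
Let $a,c\in\Ac$ be self-adjoint, and fix $L>\max\{\|a\|,\|c\|\}$. For $\lambda\in[-L,L]$, put
\[
x_\lambda=(a-\lambda)_+-(c-\lambda)_+,\qquad
p_\lambda=\mathbf 1_{(-\infty,\lambda]}(a),\qquad
q_\lambda=\mathbf 1_{(-\infty,\lambda]}(c).
\]
\end{Notation}

\noindent\textbf{Step I.}
The path $x_\lambda$ is Lipschitz in norm, with $x_{-L}=a-c$ and $x_L=0$. As $\varepsilon\downarrow0$, the functions
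\[
y\mapsto\frac{(y-\lambda-\varepsilon)_+-(y-\lambda)_+}{\varepsilon}
\]
are bounded by $1$ and converge pointwise to $-\mathbf 1_{(\lambda,\infty)}(y)$. By dominated convergence, the right derivative of $x_\lambda$ with respect to $|\cdot|_2$ is
\[
\dot x_\lambda=-(1-p_\lambda)+(1-q_\lambda)=p_\lambda-q_\lambda.
\]
Lemma \ref{lem:chain}, applied to $g(y)=y_+^3$, gives
\begin{equation}\label{eq:step1}
\varphi\big((a-c)_+^3\big)=3\int_{-L}^L\varphi\big((x_\lambda)_+^2\,(q_\lambda-p_\lambda)\big)\,d\lambda.
\end{equation}

\medskip
\noindent\textbf{Step II.}
Since $(c-\lambda)_+q_\lambda=0$, we have $x_\lambda q_\lambda=(a-\lambda)_+q_\lambda$. Multiplying each side on the left by its adjoint, we obtain
\[
q_\lambda x_\lambda^2q_\lambda=q_\lambda(a-\lambda)_+^2q_\lambda.
\]
On the other hand, $x_\lambda^2=(x_\lambda)_+^2+(x_\lambda)_-^2$. Taking traces therefore gives
\[
\varphi\big((x_\lambda)_+^2q_\lambda\big)=\varphi\big((a-\lambda)_+^2q_\lambda\big)-|(x_\lambda)_-\,q_\lambda|_2^2.
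\]
Since $\varphi((x_\lambda)_+^2p_\lambda)=|(x_\lambda)_+\,p_\lambda|_2^2$, it follows that
\begin{equation}\label{eq:step2}
\varphi\big((x_\lambda)_+^2(q_\lambda-p_\lambda)\big)
=\varphi\big((a-\lambda)_+^2q_\lambda\big)-|(x_\lambda)_-\,q_\lambda|_2^2-|(x_\lambda)_+\,p_\lambda|_2^2.
\end{equation}

\medskip
\noindent\textbf{Step III.}
The first term on the right of \eqref{eq:step2} is the trace of a function of $a$ times a function of $c$. By \eqref{eq:pi} and Fubini's theorem,
\begin{align*}
3\int_{-L}^L\varphi\big((a-\lambda)_+^2q_\lambda\big)\,d\lambda
&=\int\Big(\int_v^L3(u-\lambda)_+^2\,d\lambda\Big)\,\pi_{a,c}(du,dv)\\
&=\int(u-v)_+^3\,\pi_{a,c}(du,dv).
\end{align*}
Together with \eqref{eq:step1} and \eqref{eq:step2}, this yields
\begin{multline}\label{eq:gap}
\int(u-v)_+^3\,\pi_{a,c}(du,dv)-\varphi\big((a-c)_+^3\big)\\
=3\int_{-L}^L\Big(|(x_\lambda)_-\,q_\lambda|_2^2+|(x_\lambda)_+\,p_\lambda|_2^2\Big)\,d\lambda\ \ge\ 0.
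\end{multline}

\medskip
\noindent\textbf{Step IV.}
Let $a,b$ be as in the theorem, and put $\mu=\Lc(a+b)$ and $\nu=\nu_{a,b}$. By \eqref{eq:pi},
\[
m_j[\nu]=\sum_{i=0}^j\binom ji\varphi(a^ib^{j-i}).
\]
Every word of length at most three in $a$ and $b$ is a cyclic rotation of a word $a^ib^k$. So traciality gives $m_j[\nu]=m_j[\mu]$ for $j\le3$. In length four, the only exceptions are $abab$ and $baba$. Hence
\[
m_4[\nu]-m_4[\mu]=2\varphi(a^2b^2)-2\varphi(abab)=|[a,b]|_2^2.
\]
Fix $t\in\R$ and take $c=t-b$. Then $\pi_{a,c}$ is the image of $\pi_{a,b}$ under $(u,v)\mapsto(u,t-v)$, and the left side of \eqref{eq:gap} equals $6H_{\mu,\nu}(t)$. Thus $\mu\preceq\nu$, and \eqref{eq:main} follows from \eqref{eq:peano}.

The continuous function $H_{\mu,\nu}\ge0$ has integral $|[a,b]|_2^2/24$. If $f''$ is strictly convex, the measure $f^{(4)}$ charges every open interval. In that case \eqref{eq:peano} vanishes exactly when $H_{\mu,\nu}=0$, that is, when $ab=ba$.

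\medskip
\noindent\textbf{Step V.}
Suppose that $f$ satisfies \eqref{eq:main} for all Hermitian $2\times2$ matrices. Assume first that $f\in C^4(\R)$, and take
\[
a=\begin{pmatrix}t+\varepsilon&0\\0&t-\varepsilon\end{pmatrix},\qquad
b=\begin{pmatrix}0&\varepsilon\\ \varepsilon&0\end{pmatrix},\qquad\varepsilon>0.
\]
These matrices do not commute. So $H_{\mu,\nu}$ is non-negative, non-zero and supported in $[t-2\varepsilon,t+2\varepsilon]$. By \eqref{eq:peano}, $f^{(4)}$ cannot be negative throughout this interval. Letting $\varepsilon\to0$ gives $f^{(4)}(t)\ge0$.

If $f$ is only continuous, its translates satisfy \eqref{eq:main} as well. Hence so do its convolutions with non-negative smooth functions of compact support. By the previous case, $f^{(4)}\ge0$ as a distribution, and $f$ is $4$-convex. This completes the proof. \qed

\begin{Example}
Take $a=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $c=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, with the normalized trace. The left side of \eqref{eq:gap} is $2-\sqrt2$. Each of the two squared norms on the right equals $(1-\lambda)^2(2-\sqrt2)/16$ for $\lambda\in[-1,1)$ and vanishes for other $\lambda$, so the right side is also $2-\sqrt2$.
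\end{Example}

\section{Proofs of Theorems \ref{thm:sums}, \ref{thm:arrays} and \ref{thm:chain}}\label{sec:indep}

\begin{proof}[Proof of Theorem \ref{thm:sums}]
By successive independence, the compactly supported measures $\pi_{s_{k-1},x_k}$ and $\Lc(s_{k-1})\otimes\Lc(x_k)$ have the same moments, so they coincide. Theorem \ref{thm:main} gives
\[
\Lc(s_k)\preceq\Lc(s_{k-1})\ast\Lc(x_k),
\]
with a gap of $|[s_{k-1},x_k]|_2^2$ between the fourth moments. Convolve both sides with $\Lc(x_{k+1})\ast\dots\ast\Lc(x_n)$. By Remark \ref{rem:order}, this preserves the order and the integral of $H$, and hence the gap. Chaining these relations for $k=2,\dots,n$ gives $\mu\preceq\nu$ and the second equality in \eqref{eq:identity}. The remaining claims follow from Lemma \ref{lem:peano}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:arrays}]
Let $R=\sup_{n,k}\|x_{n,k}\|$ and $\sigma_{n,k}^2=\varphi(x_{n,k}^2)$, and let $\nu_n$ be the classical convolution of the laws in the $n$-th row. The variables are centered, and $|\varphi(x_{n,k}^j)|\le R^{j-2}\sigma_{n,k}^2$ for $j\ge2$. By Section \ref{sec:cum}, for each $\ell\ge2$,
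\[
\kappa_\ell^\ast[\nu_n]=\sum_k\varphi(x_{n,k}^\ell)+O\Big(\sum_k\sigma_{n,k}^4\Big)\longrightarrow m_{\ell-2}[\rho].
\]
Therefore $\nu_n\to\nu_\rho^\ast$ in moments, and so weakly.

Theorem \ref{thm:sums} gives $\mu_n\preceq\nu_n$. Since $y^6$ is $4$-convex, the moments $m_6[\mu_n]\le m_6[\nu_n]$ are bounded. So $(\mu_n)$ is tight, and fourth moments converge along its weakly convergent subsequences. By Remark \ref{rem:order}, every limit point satisfies $\mu\preceq\nu_\rho^\ast$. By Lemma \ref{lem:peano}, such a limit point equals $\nu_\rho^\ast$ if and only if it has the same fourth moment. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
We first treat two centered compactly supported laws $\mu$ and $\nu$. We use Lemma \ref{lem:cones} throughout, noting that $z=F_{\delta_0}(z)$.

\medskip
\noindent\textbf{Step I.} By \eqref{eq:nev},
\[
F_{\mu\uplus\nu}-F_{\mu\rhd\nu}=G_{\rho_\mu}\circ F_\nu-G_{\rho_\mu}
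=G_{\rho_\nu}\int\frac{\rho_\mu(dt)}{(F_\nu-t)(z-t)}\ \in\ \Cc_3.
\]
Multiplying by $G_{\mu\uplus\nu}\,G_{\mu\rhd\nu}$, we get $G_{\mu\rhd\nu}-G_{\mu\uplus\nu}\in\Cc_5$. Thus $\mu\uplus\nu\preceq\mu\rhd\nu$.

\medskip
\noindent\textbf{Step II.} By \eqref{eq:nev} and \eqref{eq:sub}, we have $z-\omega_2=G_{\rho_\mu}\circ\omega_1\in\Cc_1$ and $z-\omega_1=G_{\rho_\nu}\circ\omega_2$. Hence
\[
F_\nu-\omega_1=G_{\rho_\nu}\circ\omega_2-G_{\rho_\nu}
=(z-\omega_2)\int\frac{\rho_\nu(dt)}{(\omega_2-t)(z-t)}\ \in\ \Cc_3,
\]
and then
\[
G_{\mu\boxplus\nu}-G_{\mu\rhd\nu}=G_\mu\circ\omega_1-G_\mu\circ F_\nu
=(F_\nu-\omega_1)\int\frac{\mu(dt)}{(\omega_1-t)(F_\nu-t)}\ \in\ \Cc_5.
\]
Thus $\mu\rhd\nu\preceq\mu\boxplus\nu$.

\medskip
\noindent\textbf{Step III.} We prove the first two relations in \eqref{eq:chain} by induction on $n$. Put $\alpha_\circledast=\mu_1\circledast\dots\circledast\mu_{n-1}$, which is centered and compactly supported, and assume that $\alpha_\uplus\preceq\alpha_\rhd\preceq\alpha_\boxplus$. Steps I and II and Lemma \ref{lem:cones}(iv) give
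\[
\alpha_\uplus\uplus\mu_n\ \preceq\ \alpha_\uplus\rhd\mu_n\ \preceq\ \alpha_\rhd\rhd\mu_n
\ \preceq\ \alpha_\boxplus\rhd\mu_n\ \preceq\ \alpha_\boxplus\boxplus\mu_n.
\]
The last relation in \eqref{eq:chain} is Theorem \ref{thm:sums}, applied in the free product of the algebras $L^\infty(\mu_k)$, which is tracial.

\medskip
\noindent\textbf{Step IV.} Let $\beta_n=\nu^\uplus_{\rho/n}$. It is centered and compactly supported, and $m_\ell[\beta_n]=m_{\ell-2}[\rho]/n+O(n^{-2})$ for $\ell\ge2$. So, for each of the four convolutions,
\[
\kappa_\ell^\circledast[\beta_n^{\circledast n}]=n\,\kappa_\ell^\circledast[\beta_n]\longrightarrow m_{\ell-2}[\rho].
\]
Therefore $\beta_n^{\circledast n}\to\nu_\rho^\circledast$ in moments and weakly. Apply \eqref{eq:chain} to $n$ copies of $\beta_n$, and pass to the limit by Remark \ref{rem:order}. The values of the distances follow from Lemma \ref{lem:peano} and \eqref{eq:m4}.
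\end{proof}

\section{Proofs of Corollaries \ref{cor:mart} and \ref{cor:LT}}\label{sec:cor}

\begin{proof}[Proof of Corollary \ref{cor:mart}]
Let $(N_r)_{r\ge0}$ be a Poisson process of rate one. The process $Z_r=N_r-r$ has generator
\[
\mathcal Gg(y)=g(y+1)-g(y)-g'(y)=\int_0^1(1-w)\,g''(y+w)\,dw.
\]
Fix $t$ and put $g_r(y)=\E(y+Z_r-t)_+^3$. The function $g_r''$ is non-negative, non-decreasing and convex. So $g_r$ is $4$-convex, $\mathcal Gg_r$ is non-negative and convex, and Taylor's formula gives
\[
g_r(u+v)\le g_r(u)+g_r'(u)\,v+\mathcal Gg_r(u)\,v^2\qquad\text{for }v\le1.
\]
Write $s_k=d_1+\dots+d_k$, with $s_0=0$. The measure $\pi_{s_{k-1},d_k}$ is carried by $\{v\le1\}$. Integrating the last inequality against it, and using \eqref{eq:main} and then the hypotheses on $E_{k-1}$, we get
\begin{align*}
\varphi(g_r(s_k))&\le\varphi\big(g_r(s_{k-1})+g_r'(s_{k-1})\,d_k+\mathcal Gg_r(s_{k-1})\,d_k^2\big)\\
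&\le\varphi\big((g_r+\sigma_k^2\,\mathcal Gg_r)(s_{k-1})\big).
\end{align*}
By Dynkin's formula and Jensen's inequality, for $r'\ge0$,
\[
g_{r+r'}(y)=g_r(y)+\int_0^{r'}\E\,\mathcal Gg_r(y+Z_w)\,dw\ \ge\ g_r(y)+r'\,\mathcal Gg_r(y).
\]
Hence $\varphi(g_r(s_k))\le\varphi(g_{r+\sigma_k^2}(s_{k-1}))$. Iterating from $k=n$ and $r=0$ gives $\varphi(g_0(s))\le g_{\sigma^2}(0)$, which is the first claim.

The passage to tails follows Pinelis \cite{Pi}. The sequence $Q(i)=\Prob(N\ge i)$, $i\in\Z$, is log-concave, being the tail sum of a log-concave sequence. With $h=\log(Q(j)/Q(j+1))>0$, it follows that $\Prob(N\ge y)\le Q(j)e^{-h(y-j)}$ for all real $y$. Apply Markov's inequality and the first claim with $t=j-\sigma^2-3/h$. This gives
\begin{align*}
\Lc(s)\big([j-\sigma^2,\infty)\big)&\le\Big(\frac h3\Big)^3\,\E\Big(N-j+\frac3h\Big)_+^3\\
&\le\Big(\frac h3\Big)^3Q(j)\int_0^\infty3w^2e^{3-hw}\,dw=\frac{2e^3}9\,Q(j).\qedhere
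\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:LT}]
The function $f(y)=y_-^\gamma$ is non-negative, non-increasing, convex and $4$-convex. Let $I$ be the right side of \eqref{eq:LT}, and put $K=T(-i\nabla)+V$. It suffices to show that
\begin{equation}\label{eq:orth}
\sum_{j=1}^mf\big(\langle K\psi_j,\psi_j\rangle\big)\le I
\end{equation}
for all finite orthonormal families in the domain of $K$. Indeed, \eqref{eq:orth} forces the spectral subspace of $K$ for $(-\infty,-\varepsilon]$ to be finite-dimensional for every $\varepsilon>0$, and we may then take the $\psi_j$ to be eigenfunctions.

Replacing $T$ by $\min\{T,\|V\|_\infty\}$ leaves $f(T(\xi)+V(x))$ unchanged and can only increase the left side of \eqref{eq:orth}. So we may assume that $T$ is bounded and continuous, and that $f(T(\xi)+V(x))$ has compact support. Then $K$ is bounded, and by density we may assume that the $\psi_j$ are Schwartz functions.

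For odd $M$, put $h=\sqrt{2\pi/M}$ and $\Lambda=\{hk:k\in\Z^d,\ |k|_\infty<M/2\}$. The matrix $\Fc_M=(M^{-d/2}e^{-ix\cdot\xi})_{\xi,x\in\Lambda}$ is unitary. Regard $T$ and $V$ as diagonal matrices on $\ell^2(\Lambda)$, and put $K_M=\Fc_M^*T\Fc_M+V$. All entries of $\Fc_M$ have squared modulus $M^{-d}=h^{2d}/(2\pi)^d$, so \eqref{eq:matrix} gives
\begin{equation}\label{eq:disc}
\Tr f(K_M)\le\frac{h^{2d}}{(2\pi)^d}\sum_{x,\xi\in\Lambda}f\big(T(\xi)+V(x)\big)\ \longrightarrow\ I\qquad\text{as }M\to\infty.
\end{equation}
For a Schwartz function $\psi$, let $\psi^M=h^{d/2}\psi|_\Lambda$, and let $\widehat\psi$ be its unitary Fourier transform. The Poisson summation formula states that
\[
\frac{h^d}{(2\pi)^{d/2}}\sum_{x\in h\Z^d}\psi(x)e^{-ix\cdot\xi}=\sum_{k\in\Z^d}\widehat\psi\Big(\xi+\frac{2\pi k}h\Big).
\]
Since $\Lambda=h\Z^d\cap(-\pi/h,\pi/h)^d$, the rapid decay of $\psi$ and $\widehat\psi$ gives $\|\Fc_M\psi^M-(\widehat\psi)^M\|\to0$. By convergence of Riemann sums,
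\[
\langle\psi_i^M,\psi_j^M\rangle\to\delta_{ij},\qquad
\langle K_M\psi_j^M,\psi_j^M\rangle\to\langle K\psi_j,\psi_j\rangle.
\]
For large $M$, the Gram--Schmidt process turns the $\psi_j^M$ into orthonormal vectors $e_j^M$ with $\|e_j^M-\psi_j^M\|\to0$. As $f$ is convex and non-negative,
\[
\sum_{j=1}^mf\big(\langle K_Me_j^M,e_j^M\rangle\big)\le\sum_{j=1}^m\langle f(K_M)e_j^M,e_j^M\rangle\le\Tr f(K_M).
\]The norms of the $K_M$ are bounded, so letting $M\to\infty$ and using \eqref{eq:disc} proves \eqref{eq:orth}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AhW} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inform. Theory}, 48, 2002.

\bibitem{AnW} M. Anshelevich and J. D. Williams. Limit theorems for monotonic convolution and the Chernoff product formula. \emph{Int. Math. Res. Not.}, 2014.

\bibitem{Ar} O. Arizmendi. Convergence of the fourth moment and infinite divisibility. \emph{Probab. Math. Statist.}, 33, 2013.

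\bibitem{AJ} O. Arizmendi and S. G. G. Johnston. Free probability via entropic optimal transport. Preprint, 2023.

\bibitem{BB} S. T. Belinschi and H. Bercovici. A new approach to subordination results in free probability. \emph{J. Anal. Math.}, 101, 2007.

\bibitem{Be} V. Bentkus. On Hoeffding's inequalities. \emph{Ann. Probab.}, 32, 2004.

\bibitem{BP} H. Bercovici and V. Pata. Stable laws and domains of attraction in free probability theory. \emph{Ann. of Math.}, 149, 1999.

\bibitem{Bi} P. Biane. Processes with free increments. \emph{Math. Z.}, 227, 1998.

\bibitem{Co} A. Connes. Classification of injective factors. \emph{Ann. of Math.}, 104, 1976.

\bibitem{Da} I. Daubechies. An uncertainty principle for fermions with generalized kinetic energy. \emph{Comm. Math. Phys.}, 90, 1983.

\bibitem{DLS} M. Denuit, C. Lef\`evre, and M. Shaked. The $s$-convex orders among real random variables, with applications. \emph{Math. Inequal. Appl.}, 1, 1998.

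\bibitem{Go} S. Golden. Lower bounds for the Helmholtz function. \emph{Phys. Rev.}, 137, 1965.

\bibitem{HS} T. Hasebe and H. Saigo. The monotone cumulants. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 47, 2011.

\bibitem{He} O. Hein\"avaara. Convolution comparison measures. arXiv:2602.10373, 2026.

\bibitem{JV} A. Jaramillo and J. Vazquez-Becerra. Distributional comparison for non-commutative infinitely divisible probability measures. arXiv:2606.30364, 2026.

\bibitem{JZ} M. Junge and Q. Zeng. Noncommutative Bennett and Rosenthal inequalities. \emph{Ann. Probab.}, 41, 2013.

\bibitem{LW} A. Laptev and T. Weidl. Sharp Lieb--Thirring inequalities in high dimensions. \emph{Acta Math.}, 184, 2000.

\bibitem{Mur} N. Muraki. The five independences as natural products. \emph{Infin. Dimens. Anal. Quantum Probab. Relat. Top.}, 6, 2003.

\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

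\bibitem{Pi} I. Pinelis. Optimal tail comparison based on comparison of moments. In \emph{High Dimensional Probability}, Progr. Probab. 43. Birkh\"auser, 1998.

\bibitem{Ru} M. Rumin. Balanced distribution-energy inequalities and related entropy bounds. \emph{Duke Math. J.}, 160, 2011.

\bibitem{So} C.-X. Soong. Higher-order convex orders under free additive convolution. arXiv:2609.35901, 2026.

\bibitem{Th} C. J. Thompson. Inequality with applications in statistical mechanics. \emph{J. Math. Phys.}, 6, 1965.

\bibitem{Tr} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\end{thebibliography}

\end{document}
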